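# One Robust Wasserstein Barycenter for Every Outlier Mass

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust Wasserstein barycenter problem (RWB) averages $m$ probability measures, each on $n$ locations, after deleting mass $\zeta$ of outliers from each. The value of $\zeta$ is seldom known, and optimal solutions for different values can disagree about which points are outliers. We ask whether one solution can serve every $\zeta$, and show that it can. In any metric space and for any order $z\ge1$, the mass of each input and of one barycenter can be ranked so that deleting the last $\zeta$ of every ranking gives an $O(1)^z$-approximate solution, for all $\zeta$ at once. The rankings are computable in polynomial time.

We then determine the price of two further requirements, up to factors depending only on $z$. If the barycenter has $N\ge n$ locations, the best ratio is $\Theta(N/(N-n+1))$. If the transport plans must also stay fixed, it is $\Theta(n^{z-1})$. Finally, for point sets we give a greedy algorithm that deletes only whole points and has ratio $O(z+\log n)^z$ for every number of outliers.

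## 1 Introduction

A few outliers can move a Wasserstein barycenter arbitrarily far. Wang, Huang, Yang and Zhang [14] address this by letting each input discard mass $\zeta$ before it is compared with the barycenter. They reduce the fixed-support problem to a linear program (LP), and find a constant-factor free-support solution on the $n$ locations of a sampled input.

Their algorithms take $\zeta$ as given. A user who does not know it will try several values, and would expect an outlier at a small value to remain an outlier at a larger one. For two measures, optimal partial transport behaves this way [2]. For more measures it does not, as Kitagawa and Pass [7] showed. So the model, solved exactly, does not rank points by how outlying they are. This suggests the following question.

> *Can we rank the mass once, without knowing $\zeta$, so that cutting the ranking at any $\zeta$ is nearly optimal?*

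We call such a solution *nested*. The difficulty appears when we try to enlarge a solution by adding pieces of a larger one. The two solutions compete for the mass of every input, and different inputs would have us leave out different pieces. We show that a single choice, made without looking at the inputs, is good for all of them.

**Contributions.** To our knowledge, these are the first approximation guarantees for nested solutions of RWB.

- We prove an exchange property of the robust Wasserstein distance (Lemma 3.2). It gives nested solutions of ratio $8^z$ for any fixed support, and for free support in $\mathbb R^d$ (Theorem 4.1). The ratio does not depend on $m$, $n$ or the dimension, and exponential dependence on $z$ is necessary (Theorem 5.2).
- With $N\ge n$ locations in any metric space, the best possible ratio is $\Theta_z(N/(N-n+1))$, and it is attained in polynomial time (Theorems 4.1 and 5.1). Thus $n$ locations, which suffice for one $\zeta$, lose a factor $\Theta_z(n)$ when shared by all $\zeta$. With $2n$ locations the loss is constant.
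- If the transport plans must be nested too, the best ratio is $\Theta_z(n^{z-1})$ (Theorems 4.4 and 5.2). It is bounded only for $z=1$.
- For point sets, a greedy algorithm ranks whole points with ratio $O(z+\log n)^z$ (Theorem 4.6). It solves no LP, and its operation count does not depend on how far away the outliers are.

### 1.1 Other Related Works

**Robust transport and barycenters.** The distance used in [14] is due to Nietert, Cummings and Goldfeld [12]. Yang and Ding [15] approximate sparse barycenters for a given outlier mass. Other robust losses appear in [3, 8]. For two point sets on the line, Angrick et al. [1] compute the optimal partial matching costs for all sizes in near-linear time.

**Incremental medians.** Mettu and Plaxton [11] found nested facility sets that approximate $k$-median for all $k$. Our objective contains theirs. Take $z=1$ and an $n$-point space $V$, and let the $l$-th input be uniform on $V$ with the point $l$ moved far away. Put mass $1/n$ on each point outside a nonempty set $U\subseteq V$. Transporting this measure into the $l$-th input costs $\mathrm{dist}(l,U)/n$.

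We borrow three ideas from that literature: doubling of cost budgets [4, 9], the analysis of reverse greedy [5], and filtering by disjoint balls [10, 11]. The first two rest on a lemma about one client and its nearest facility [5, Lemma 2.1]. Lemma 3.2 extends that lemma to whole measures, whose parts compete for capacity.

## 2 Preliminaries

**Notations.** Let $(\mathcal X,\mathrm{dist})$ be a metric space and let $z\ge1$. Measures are nonnegative and finitely supported unless stated otherwise. We write $|\nu|$ for the total mass, and $\nu\le\nu'$ for pointwise comparison. The input consists of probability measures $\mu^1,\dots,\mu^m$ with weights $\omega_l>0$ summing to 1. The set $X^l$ of locations of $\mu^l$ has at most $n$ points.

For $|\nu|\le|\mu|$, a *plan* from $\nu$ to $\mu$ is a nonnegative matrix $P$ with row sums $\nu$ and column sums at most $\mu$. Its column sums form the *used part* of $\mu$. With $C_{yx}=\mathrm{dist}^z(y,x)$, let
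$$T(\nu,\mu)=\min_P\langle P,C\rangle,\qquad D(\nu,\mu)=T(\nu,\mu)^{1/z}.$$
For equal masses, $D$ is the Wasserstein distance $W_z$.

**Definition 2.1 (RWB).** For $|\nu|\le1$ and $s\in[0,1]$, let
$$F(\nu)=\sum_l\omega_l\,T(\nu,\mu^l),\qquad G(\nu)=F(\nu)^{1/z},\qquad \mathrm{opt}(s)=\inf_{|\nu|=s}F(\nu).$$
For a finite nonempty $Y\subseteq\mathcal X$, we define $\mathrm{opt}_Y(s)$ in the same way, with $\nu$ located on $Y$.

If $|\nu|=s=1-\zeta$, then $F(\nu)/s$ is exactly the objective of [14] at the probability measure $\nu/s$. Approximation ratios are therefore the same in both normalizations.

**Definition 2.2 (Nested solution).** A *nested solution* consists of measures $\nu_s$ and $\sigma^1_s,\dots,\sigma^m_s$ of mass $s$, for $s\in[0,1]$. Each family is nondecreasing in $s$, and $\sigma^l_1=\mu^l$. Its cost is
$$\mathrm{cost}(s)=\sum_l\omega_l\,T(\nu_s,\sigma_s^l)\ \ge\ F(\nu_s).$$
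It has *ratio* $\alpha$ if $\mathrm{cost}(s)\le\alpha\,\mathrm{opt}(s)$ for every $s$. Its locations are those of $\nu_1$.

A *rigid* solution also specifies plans $P_s^l$ from $\nu_s$ to $\sigma_s^l$ that are entrywise nondecreasing in $s$. Its cost is $\sum_l\omega_l\langle P^l_s,C\rangle$.

Here $\sigma^l_{1-\zeta}$ is the inlier part of $\mu^l$. As in [14], the mass at one location may be split between inliers and outliers.

**Lemma 2.3.** The function $T$ is nondecreasing in $\nu$, nonincreasing in $\mu$, and jointly subadditive and convex. For $|\nu|\le|\rho|\le|\mu|$,
$$D(\nu,\mu)\le D(\nu,\rho)+D(\rho,\mu).$$
Consequently $G(\nu)\le D(\nu,\rho)+G(\rho)$ when $|\nu|\le|\rho|\le1$.

*Proof.* Plans can be restricted, added and averaged, which gives the first claims. Let $\rho'$ be the used part of an optimal plan from $\nu$ to $\rho$. Then $W_z(\nu,\rho')=D(\nu,\rho)$ and $D(\rho',\mu)\le D(\rho,\mu)$, so the triangle inequality for $W_z$ applies. The last claim follows by Minkowski's inequality over $l$. ∎

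We will view a difference $P'-P$ of plans as a flow on the bipartite graph of rows and columns. A positive entry is sent from row to column at unit cost $C_{yx}$. A negative entry is sent backwards at unit cost $-C_{yx}$. This flow decomposes into simple cycles and simple paths, and each path runs from a vertex of positive net outflow to one of positive net inflow.

**Organization.** Section 3 proves the exchange property and reduces free support to one fixed support. Section 4 gives the algorithms, and Section 5 the lower bounds.

## 3 Model Reduction

### 3.1 Robust Wasserstein Distance

We start from a classical monotonicity property of transportation problems (see [2, 13]). The part of the target that serves a measure optimally also serves all its submeasures optimally.

**Lemma 3.1.** Let $\sigma$ be the used part of an optimal plan from $\nu$ to $\rho$. Then $T(\nu',\sigma)=T(\nu',\rho)$ for every $\nu'\le\nu$.

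The proof is in Appendix A. The next lemma is our main tool.

**Lemma 3.2 (Exchange).** Let $|\nu|\le|\rho|$, and let $\sigma$ be the used part of an optimal plan from $\nu$ to $\rho$. Set
$$\nu^+=\nu+(\rho-\sigma).$$
Then $\nu^+\ge\nu$ and $|\nu^+|=|\rho|$. For **every** measure $\mu$ with $|\mu|\ge|\rho|$,
$$D(\nu^+,\mu)\le D(\nu,\mu)+2D(\rho,\mu).$$
In particular, $G(\nu^+)\le G(\nu)+2G(\rho)$ when $|\rho|\le1$.

*Proof.* Take optimal plans from $\nu$ and from $\rho$ to $\mu$, with used parts $\mu_\nu$ and $\mu_\rho$. Let $\kappa=\min(\mu_\nu,\mu_\rho)$ be the mass that both use.

Scale the columns of the first plan to write it as $P_1+P_2$, where $P_1$ uses $\kappa$ and $P_2$ uses $\mu_\nu-\kappa$. Let $\nu_1,\nu_2$ be their row sums. Put $c_i=\langle P_i,C\rangle^{1/z}$ and $\delta=D(\rho,\mu)=W_z(\rho,\mu_\rho)$.

Since $\kappa\le\mu_\rho$, Lemmas 3.1 and 2.3 give
$$D(\nu_1,\sigma)=D(\nu_1,\rho)\le D(\nu_1,\mu_\rho)+D(\mu_\rho,\rho)\le c_1+\delta .$$
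Leaving $\rho-\sigma$ in place shows that $D(\nu_1+\rho-\sigma,\rho)\le c_1+\delta$. Hence
$$D(\nu_1+\rho-\sigma,\ \mu_\rho)\le c_1+2\delta .$$

Now send $\nu_2$ by $P_2$. The total used part is at most $\mu_\rho+\mu_\nu-\kappa=\max(\mu_\nu,\mu_\rho)\le\mu$, so we have a plan from $\nu^+$ to $\mu$. By the triangle inequality for the $\ell_z$ norm on $\mathbb R^2$,
$$D(\nu^+,\mu)\le\big((c_1+2\delta)^z+c_2^z\big)^{1/z}\le(c_1^z+c_2^z)^{1/z}+2\delta=D(\nu,\mu)+2\delta .$$
The measure $\nu^+$ does not depend on $\mu$. Minkowski's inequality over the inputs gives the last claim. ∎

### 3.2 From Free Support to Fixed Support

A nested solution needs one set of locations that is good for every $s$.

**Lemma 3.3.** For every integer $N\ge n$, there is a set $Y$ of at most $N$ input locations such that, for all $s\in[0,1]$,
$$\mathrm{opt}_Y(s)\le 6^z\,\frac{N+1}{N+1-n}\,\mathrm{opt}(s).$$
It can be found with $O(m^2n^2)$ operations.

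The proof is in Appendix A.

## 4 Algorithms for Nested Robust Wasserstein Barycenter

### 4.1 Algorithm for Constructing Nested Solutions

Fix a finite set $Y$. The $m$-tuples of plans from a common measure on $Y$ to the inputs form a polytope, on which mass and cost are linear. So $\mathrm{opt}_Y$ is convex, piecewise linear and nondecreasing, with $\mathrm{opt}_Y(0)=0$.

Choose $B>0$ no larger than any positive value of $\mathrm{opt}_Y$ at a breakpoint or at $s=1$. Define the budgets $B_0=0$ and $B_j=2^{(j-1)z}B$ for $j\ge1$.

**Algorithm 1 (Nested RWB).**

*Input:* the measures $\mu^l$, the weights $\omega_l$, and $Y$.

1. For $j=0,1,\dots$, solve an LP to find a measure $\rho^j$ on $Y$ of largest mass $s_j\le1$ subject to $F(\rho^j)\le B_j$. Stop at the first index $J$ with $s_J=1$.
2. Set $\nu^0=\rho^0$. For $j=1,\dots,J$, obtain $\nu^j$ by applying Lemma 3.2 to $\nu^{j-1}$ and $\rho^j$.
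3. For each $l$, set $\sigma^{l,J}=\mu^l$. For $j=J-1,\dots,0$, let $\sigma^{l,j}$ be the used part of an optimal plan from $\nu^j$ to $\sigma^{l,j+1}$.
4. Set $\nu_{s_j}=\nu^j$ and $\sigma^l_{s_j}=\sigma^{l,j}$. Interpolate linearly in $s$, starting from the zero measure at $s=0$.

*Output:* the families $\nu_s$ and $\sigma^l_s$.

### 4.2 Theoretical Analysis

**Theorem 4.1.** Algorithm 1 returns a nested solution on $Y$ with $\mathrm{cost}(s)\le8^z\,\mathrm{opt}_Y(s)$ for all $s$. Consequently:

1. For every $N\ge n$, there is a nested solution with at most $N$ locations and ratio $48^z\frac{N+1}{N+1-n}$. It is computable in polynomial time when $z$ is a fixed integer and the masses, weights and costs are rational.
2. If $\mathcal X$ is finite or is $\mathbb R^d$, there is a nested solution of ratio $8^z$.

*Proof.* **Cost at the levels $s_j$.** The families are nondecreasing by construction. Lemma 3.1 and downward induction on $j$ show that $T(\nu',\sigma^{l,j})=T(\nu',\mu^l)$ for all $\nu'\le\nu^j$. Hence $\mathrm{cost}(s_j)=F(\nu^j)$.

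We have $G(\nu^0)=0$, and Lemma 3.2 gives $G(\nu^j)\le G(\nu^{j-1})+2^jB^{1/z}$. Therefore
$$F(\nu^0)=0,\qquad F(\nu^1)\le2^zB,\qquad F(\nu^j)\le2^{(j+1)z}B. \tag{4.1}$$

**Cost between levels.** On $[0,s_0]$ the cost is zero. Let $s=(1-\theta)s_{j-1}+\theta s_j$ with $j\ge1$ and $0<\theta\le1$. By convexity,
$$\mathrm{cost}(s)\le(1-\theta)F(\nu^{j-1})+\theta F(\nu^j).$$

If $j=1$, the choice of $B$ makes $\mathrm{opt}_Y$ linear on $[s_0,s_1]$, with $\mathrm{opt}_Y(s)=\theta B$. So $\mathrm{cost}(s)\le2^z\mathrm{opt}_Y(s)$.

If $j\ge2$, the maximality of $s_{j-1}$ gives $\mathrm{opt}_Y(s)>B_{j-1}$. By (4.1), $\mathrm{cost}(s)\le2^{(j+1)z}B=8^zB_{j-1}$.

**Choice of $Y$.** For part 1, use Lemma 3.3. The breakpoints and endpoints of the graph of $\mathrm{opt}_Y$ are images of vertices of a rational polytope, so they have polynomial bit length. We may thus take $B=2^{-L}$ with $L$ polynomial in the input size, and then $J$ is polynomial too. Steps 2 and 3 solve transportation problems, whose basic solutions introduce no new denominators.

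For part 2, let $Y$ contain a minimizer of $y\mapsto\sum_l\omega_l\mathrm{dist}^z(y,x_l)$ for each tuple in $X^1\times\dots\times X^m$. Given $\nu$, glue its $m$ optimal plans into a measure on tuples $(y,x_1,\dots,x_m)$. Moving each $y$ to the minimizer for its tuple does not increase the cost. Hence $\mathrm{opt}_Y=\mathrm{opt}$. ∎

**Remark 4.2.** (i) The inlier families alone reduce RWB to the ordinary problem, for all $\zeta$ at once. If the solution has ratio $\alpha$, then any ordinary barycenter of the measures $\sigma^l_s/s$ is an $\alpha$-approximate robust barycenter for $\zeta=1-s$.

(ii) Part 2 extends to all Borel probability measures on $\mathbb R^d$ with finite $z$-th moments; see Appendix B. Thus the monotonicity that fails in [7] can always be restored at a constant factor in cost.

### 4.3 Rigid Solutions

In a nested solution, a piece of the barycenter may change partners as $s$ grows. To prevent this, we couple the increments directly.

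**Lemma 4.3.** Let $\nu\le\nu'$ and $\sigma\le\sigma'$, with $|\nu|=|\sigma|$ and $|\nu'|=|\sigma'|$. If $\sigma'$ has at most $n$ locations, then
$$T(\nu'-\nu,\sigma'-\sigma)\le(2n)^{z-1}\big(T(\nu,\sigma)+T(\nu',\sigma')\big).$$

The proof is in Appendix B.

**Theorem 4.4.** There is a rigid solution on $Y$ whose cost is at most $2\cdot16^z\,n^{z-1}\mathrm{opt}_Y(s)$ for all $s$. In particular, $2n$ locations suffice for a rigid solution of ratio $O(1)^z\,n^{z-1}$.

*Proof.* Run Algorithm 1. At $s_0$, use the zero-cost plans from $\nu^0$. For $j\ge1$, add an optimal plan from $\nu^j-\nu^{j-1}$ to $\sigma^{l,j}-\sigma^{l,j-1}$ for each $l$. Interpolate the plans linearly.

By Lemma 4.3, the $j$-th increment has weighted cost at most $2(2n)^{z-1}F(\nu^j)$. On $[s_0,s_1]$, the cost is therefore at most $2(2n)^{z-1}2^z\mathrm{opt}_Y(s)$. On $(s_{j-1},s_j]$ with $j\ge2$, (4.1) bounds it by
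$$2(2n)^{z-1}\sum_{i=1}^j2^{(i+1)z}B\le4(2n)^{z-1}8^zB_{j-1}\le2\cdot16^zn^{z-1}\mathrm{opt}_Y(s).$$
The last claim follows from Lemma 3.3 with $N=2n$. ∎

### 4.4 Point Sets and Whole-Point Outliers

Suppose now that each $\mu^l$ has mass $1/n$ on each of $n$ points. We want to rank these points without splitting any of them. Call a measure or plan *integral* if its entries are multiples of $1/n$.

**Algorithm 2 (Greedy ranking).** Start with $\nu^0=0$. For $t=0,\dots,n-1$, set $\nu^{t+1}=\nu^t+\delta_y/n$, where $y\in Y$ minimizes $F(\nu^t+\delta_y/n)$.

For each $l$, maintain an integral optimal plan from $\nu^t$ to $\mu^l$, updated along a shortest augmenting path. Each step uses exactly one new point of each input, and this defines the rankings.

The next lemma lets us compare one integral step with a fractional optimum. Its proof, which also justifies the updates, is in Appendix B.

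**Lemma 4.5.** Let $\nu$ be integral, and let $\eta$ be any nonzero measure on $Y$ with $|\nu|+|\eta|\le1$. Then
$$\min_{y\in Y}F(\nu+\delta_y/n)-F(\nu)\le\frac{F(\nu+\eta)-F(\nu)}{n|\eta|}.$$

**Theorem 4.6.** For all integers $1\le k\le k'\le n$, Algorithm 2 satisfies
$$F(\nu^k)\le\Big(2z+2e\sum_{i=k'-k+1}^{k'}\frac1i\Big)^z\,\mathrm{opt}_Y(k'/n).$$
With $Y$ from Lemma 3.3 for $N=2n$, it takes $O(m^2n^2+mn^3)$ operations, and
$$F(\nu^k)\le O(z+\log k)^z\,\mathrm{opt}(k/n)\qquad\text{for every }k.$$

*Proof.* Let $\rho$ attain $\mathrm{opt}_Y(k'/n)$, and put $g=G(\rho)$. For $t<k$, Lemma 3.2 gives a measure $\eta$ on $Y$ of mass $(k'-t)/n$ with $G(\nu^t+\eta)\le G(\nu^t)+2g$. Write $\theta_t=1/(k'-t)$. By Lemma 4.5,
$$F(\nu^{t+1})\le(1-\theta_t)\,G(\nu^t)^z+\theta_t\,(G(\nu^t)+2g)^z. \tag{4.2}$$
If $g=0$, all these costs vanish. Otherwise put $H_t=2g\,(z+e\sum_{i<t}\theta_i)$. We show by induction that $G(\nu^t)\le H_t$, which is clear for $t=0$.

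The right side of (4.2) increases with $G(\nu^t)$. Also $(H_t+2g)^{z-1}\le eH_t^{z-1}$, because $H_t\ge2gz$. Thus
$$F(\nu^{t+1})\le H_t^z+2g\theta_t\,z(H_t+2g)^{z-1}\le H_t^z+zH_t^{z-1}\cdot2eg\theta_t\le H_{t+1}^z .$$
This proves the first bound. Taking $k'=k$ and applying Lemma 3.3 gives the second.

Each step needs one shortest-path computation per input, on a graph with $O(n)$ vertices. This takes $O(n^2)$ operations by Dijkstra's algorithm, with the previous step's distances as potentials. ∎

**Remark 4.7.** (i) The comparison is with the fractional optimum. So Theorem 4.6 also bounds the loss from deleting only whole points at a single value of $\zeta$.

(ii) If $k'-k\ge\gamma n$, the harmonic sum is at most $\ln(1/\gamma)$. Deleting an extra mass $\gamma$ therefore makes the ratio independent of $n$.

## 5 Lower Bounds

Both constructions lie on the real line. The first shows that Theorem 4.1(1) has the right dependence on $N$ and $n$. It applies whenever the solutions for different $s$ share their locations, even if they are not nested.

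**Theorem 5.1.** For all integers $N\ge n\ge1$, there is an instance on $\mathbb R$ on which every nested solution with at most $N$ locations has ratio at least
$$2^{-z-5}\,\frac{N+1}{N+1-n}.$$

*Proof.* We may assume $\frac{N+1}{N+1-n}>8$, since otherwise the bound is less than 1. Put $M=\lceil(N+1)/2\rceil$, $t=2M-n$ and $q=t/M$. Then $1\le t\le2(N+1-n)$, so
$$q\le\frac{4(N+1-n)}{N+1}<\frac12. \tag{5.1}$$

**The instance.** Let $K=M+1$ and $a=1/(2M)$. For $j=1,\dots,M$, *pair $j$* consists of $x_j'=jK^{M+2}$ and $x_j=x_j'+K^j$. Points of different pairs are at distance at least $K^{M+1}$.

There are $M$ inputs of equal weight. Input $l$ *merges* the pairs $l+1,\dots,l+t$ modulo $M$. It has mass $2a$ at $x_j'$ if it merges pair $j$, and mass $a$ at each of $x_j,x_j'$ otherwise. Each input has $2M-t=n$ locations, and each pair is merged by a fraction $q$ of the inputs.

For $i=1,\dots,M$, let $s_i=(M+i)a$. Placing mass $a$ at every $x_j'$, and at every $x_j$ with $j\le i$, shows that
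$$\mathrm{opt}(s_i)\le qa\sum_{j\le i}K^{jz}\le2qaK^{iz}. \tag{5.2}$$

**A missed point.** Let $|Y|\le N<2M$. The $2M$ open balls of radius $K^j/2$ around the points $x_j,x_j'$ are disjoint. So for some $i$, one point of pair $i$ is at distance at least $K^i/2$ from $Y$. Let $\nu$ be any measure on $Y$ of mass $s_i$. We claim that
$$F(\nu)\ge\frac a4\,(K^i/2)^z. \tag{5.3}$$

Glue the optimal plans of $\nu$ into a measure on tuples $(y,w_1,\dots,w_M)$. Call a tuple *wide* if two of its $w_l$ are at distance at least $K^{i+1}$. A wide tuple costs at least $M^{-1}(K^{i+1}/2)^z\ge(K^i/2)^z$ per unit of mass. So (5.3) holds if wide tuples have mass at least $a/2$. Suppose they have less.

In every other tuple, all the $w_l$ lie in one pair $j$. For each $j<i$, these tuples have mass at most $2a$. For $j>i$, all the $w_l$ coincide, and they equal $x_j'$ because some input merges pair $j$. Some other input does not merge it, so these tuples have mass at most $a$. The tuples in pair $i$ therefore have mass at least
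$$s_i-\tfrac a2-2a(i-1)-a(M-i)=\tfrac{3a}2 .$$

An input that does not merge pair $i$ must then receive mass at least $a/2$ at each of $x_i$ and $x_i'$. Its cost is at least $(a/2)(K^i/2)^z$. Such inputs have total weight $1-q>1/2$, which proves (5.3).

By (5.2) and (5.3), the ratio at $s_i$ is at least $2^{-z-3}/q$. Now apply (5.1). ∎

**Theorem 5.2.** For every $n\ge2$, there are two inputs on $\mathbb R$ for which every rigid solution has ratio at least $n^{z-1}$, and every nested solution has ratio at least $2^{z-1}(1-2/n)$. Both bounds hold for any number of locations.

*Proof.* Let $\mu^1$ and $\mu^2$ be uniform on $\{0,\dots,n-1\}$ and $\{1,\dots,n\}$, with equal weights. The uniform measure on the midpoints $\frac12,\dots,n-\frac12$ gives $\mathrm{opt}(1)\le2^{-z}$.

At $s=1-1/n$ the optimum is zero. A solution of finite ratio must therefore have $\nu_s=\frac1n\sum_{i=1}^{n-1}\delta_i$, and its plans at $s$ must move nothing.

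In a rigid solution, the remaining mass $1/n$ is sent to $0$ in $\mu^1$ and to $n$ in $\mu^2$. This costs at least $\frac1n(n/2)^z$, which gives the first bound.

In a nested solution, all but mass $1/n$ of $\nu_1$ lies at integers. We have $d^z\ge d$ for integers $d\ge0$, and $d^z\ge d-1$ for all $d\ge0$. Hence
$$F(\nu_1)\ge\tfrac12\big(W_1(\nu_1,\mu^1)+W_1(\nu_1,\mu^2)\big)-\tfrac1n\ge\tfrac12-\tfrac1n,$$
because $W_1(\mu^1,\mu^2)=1$. This gives the second bound. ∎

**Remark 5.3.** For $z>1$, the midpoint measure is the ordinary barycenter of this instance. Each of its nonzero submeasures has positive cost. So computing the ordinary barycenter and then trimming it has no finite ratio.

## 6 Conclusion and Future Work

One ranking of the mass solves RWB within a constant factor for every outlier mass. We determined, up to factors depending only on $z$, the additional price of limiting the number of locations and of fixing the plans.

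Two gaps remain. We have not determined the optimal constant for nested solutions. We also do not know whether a constant can replace the logarithm in Theorem 4.6, with a different algorithm and no extra outliers.

## Appendix A. Proofs of Section 3

**Proof of Lemma 3.1.** Let $P$ be the given optimal plan. Among the optimal plans from $\nu'$ to $\rho$, choose $P'$ to minimize $\|P'-P\|_1$, and let $\sigma'$ be its used part. It suffices to prove $\sigma'\le\sigma$.

Suppose $\sigma'(x)>\sigma(x)$. Then column $x$ has positive net inflow in $P'-P$. No row has positive net outflow, since $\nu'\le\nu$. So the flow contains a path to $x$ from a column $x_0$ with $\sigma'(x_0)<\sigma(x_0)$.

Let $Z$ equal $+1$ on the forward arcs of this path, $-1$ on its backward arcs, and $0$ elsewhere. Its row sums vanish. Its only nonzero column sums are $+1$ at $x$ and $-1$ at $x_0$.

For small $\varepsilon>0$, both $P+\varepsilon Z$ and $P'-\varepsilon Z$ are nonnegative. They respect the capacities because $\sigma(x)<\rho(x)$ and $\sigma'(x_0)<\rho(x_0)$. Optimality of $P$ and of $P'$ now forces $\langle Z,C\rangle=0$. Then $P'-\varepsilon Z$ is optimal and closer to $P$, a contradiction. ∎

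**Proof of Lemma 3.3.** Define
$$p=\frac{N+1-n}{N+1},\qquad h(y)=\Big(\sum_l\omega_l\,\mathrm{dist}^z(y,X^l)\Big)^{1/z},\qquad r(y)=p^{-1/z}h(y).$$
The function $h$ is 1-Lipschitz, and $\int h^z\,d\nu\le F(\nu)$.

Scan the input locations in nondecreasing order of $h$. Put $x$ in $Y$ if its distance to every previously chosen point exceeds $2r(x)$. Computing $h$ and performing the scan take $O(m^2n^2)$ operations.

*Size.* The closed balls of radius $r(x)$ around the points $x\in Y$ are disjoint. By Markov's inequality, the inputs with $\mathrm{dist}(x,X^l)>r(x)$ have total weight strictly less than $p$. If $h(x)=0$, there are no such inputs.

So each ball meets inputs of total weight greater than $1-p=n/(N+1)$. Each input meets at most $n$ balls. Hence $|Y|\,n/(N+1)<n$, that is, $|Y|\le N$.

*Cost.* For $y\in\mathcal X$, let $x$ be the nearest input location. Then $\mathrm{dist}(y,x)\le h(y)$, so $h(x)\le2h(y)$. Since $\mathrm{dist}(x,Y)\le2r(x)$,
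$$\mathrm{dist}(y,Y)\le(1+4p^{-1/z})\,h(y).$$
Move each location of a measure $\nu$ to its nearest point of $Y$, obtaining $\nu_Y$. By Lemma 2.3,
$$G(\nu_Y)\le D(\nu_Y,\nu)+G(\nu)\le(2+4p^{-1/z})\,G(\nu)\le6p^{-1/z}G(\nu).$$
Raising this to the power $z$ proves the lemma. ∎

## Appendix B. Proofs of Section 4

**Proof of Remark 4.2(ii).** Approximate each input in $W_z$ by a sequence of finitely supported measures. By the triangle inequality, the optimal values converge for every $s$. Apply Theorem 4.1(2) to each approximating instance.

Encode each resulting family as a probability measure on $\mathbb R^d\times[0,1]$, whose restriction to $\mathbb R^d\times[0,s]$ projects to the member of mass $s$. The second marginals are Lebesgue measure. The first marginals have bounded $z$-th moments. So along a subsequence, all $m+1$ encodings converge weakly.

The sets $\mathbb R^d\times\{s\}$ are null for the limits. Hence the members of mass $s$ converge weakly for every $s$, and the limits form a nested solution for the original inputs. Weak lower semicontinuity of $W_z$ preserves the ratio $8^z$. ∎

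**Proof of Lemma 4.3.** Let $P$ be optimal from $\nu$ to $\sigma$, and $P'$ optimal from $\nu'$ to $\sigma'$. The flow $P'-P$ has net outflow $\nu'-\nu$ at the rows and net inflow $\sigma'-\sigma$ at the columns. Decompose it and discard the cycles.

Each remaining path runs from a row to a column and has fewer than $2n$ arcs. Send its mass directly between its endpoints. By the triangle and Hölder inequalities, the unit cost is at most $(2n)^{z-1}$ times the sum of $C_{yx}$ over the path. The total mass on any arc is at most $P_{yx}+P'_{yx}$. Summing over the paths proves the bound. ∎

**Proof of Lemma 4.5.** Fix $l$. Transportation problems with integral data have integral optimal solutions, so take an integral optimal plan $P$ from $\nu$ to $\mu^l$.

Its residual graph has a row for each point of $Y\cup\operatorname{supp}\nu$. It has all forward arcs, and a backward arc for each positive entry of $P$. Call a column *free* if $P$ does not exhaust it. A free column exists because $|\nu|<1$. By optimality of $P$, every cycle has nonnegative cost, and so does every path from a column to a free column.

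Let $u_l(y)$ be the least cost of a path from row $y$ to a free column. By integrality, a simple path of this cost can carry mass $1/n$. Therefore
$$T(\nu+\delta_y/n,\mu^l)-T(\nu,\mu^l)\le u_l(y)/n. \tag{B.1}$$

Next let $P'$ be optimal from $\nu+\eta$ to $\mu^l$. The flow $P'-P$ lies in the residual graph, and all paths in its decomposition end at free columns. Those starting at row $y$ carry total mass $\eta(y)$. The other paths and the cycles have nonnegative cost. Hence
$$T(\nu+\eta,\mu^l)-T(\nu,\mu^l)\ge\sum_y\eta(y)\,u_l(y). \tag{B.2}$$

Multiply (B.1) and (B.2) by $\omega_l$ and sum over $l$. The minimum of $\sum_l\omega_lu_l(y)$ over $Y$ is at most its average under $\eta/|\eta|$, which proves the lemma.

Taking $\eta=\delta_y/n$ in (B.2) shows that (B.1) is an equality. So the distances $u_l$ determine the greedy choice, and augmenting along a shortest path preserves optimality. ∎
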